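\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}
\newcommand{\Rat}{\mathcal R}
\newcommand{\Lev}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Global Eight-Point Angular-Energy Bound\\ and Proofs of Mouchet's Other Three Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound Mouchet's angular energy over all eight-point configurations in $\R^3$. Zhao refuted the conjectured maximum by adjusting the height of a square antiprism, reaching the value $79.50108\ldots$. We prove that the unrestricted maximum is less than $79.51$; the previous bound was $84$. We show that Zhao's optimal antiprism is a strict local maximizer modulo similarities. It is also the only extremal configuration of a sharp inequality valid for any eight points, which makes it the best vertex-transitive configuration. We then prove Mouchet's five-point, six-point and asymptotic conjectures, the last with an error term of exact order. All proofs start by identifying the angular problem with a problem about sums of distances. Exact global optimality of the antiprism remains open.
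\end{abstract}

\section{Introduction and scope}

Let $\Q_N$ be the set of tuples $x=(x_1,\dots,x_N)$ of distinct points in $\R^3$, with $N\ge3$. Write $d_{ij}=|x_i-x_j|$. The angular energy and its supremum are
\[
 F_N(x)=\sum_{i=1}^N\ \sum_{\substack{j<k\\ j,k\ne i}}
 \frac{\ip{x_j-x_i}{x_k-x_i}}{d_{ij}d_{ik}},
 \qquad M_N=\sup_{\Q_N}F_N .
\]
An upper bound for $M_N$ gives a lower bound for the ground-state energy of $N$ attracting Coulombian particles \cite{MouchetJMP,MouchetNPA}.

Mouchet \cite{MouchetJMP} proved $M_N\le N(N-1)(N-2)/4$, so that $M_8\le84$. He also stated four conjectures, $(C_5)$, $(C_6)$, $(C_8)$ and $(C_\infty)$; see also \cite[Problem~4]{HU}. Zhao \cite{Zhao} showed that the antiprism in $(C_8)$ has the wrong height and determined the best height. That result compares antiprisms only with one another, and leaves the other three conjectures open. For eight points constrained to a sphere, Kryvonos, Liehr and Taylor \cite{KLT} proved that antiprisms minimize the Riesz energies of all exponents $s>-2$. We use two cases of their theorem. Most of our eight-point argument is devoted to configurations that do not lie on a sphere.

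\subsection{The antiprism and the main results}

For $h>0$, let $\A(h)$ consist of the points
\begin{equation}\label{eq:antiprism}
 x_j=\Bigl(\tfrac1{\sqrt2}\cos\tfrac{j\pi}4,\ \tfrac1{\sqrt2}\sin\tfrac{j\pi}4,\ (-1)^j\tfrac h2\Bigr),
 \qquad j\in\mathbb Z/8\mathbb Z .
\end{equation}
The distances $d_m=|x_{j+m}-x_j|$ satisfy
\[
 d_1^2=h^2+1-\tfrac1{\sqrt2},\qquad d_2=1,\qquad
 d_3^2=h^2+1+\tfrac1{\sqrt2},\qquad d_4=\sqrt2 .
\]
Zhao's height $h_*$ is the unique positive solution of
\begin{equation}\label{eq:height}
 \frac1{d_1}+\frac{3-2\sqrt2}{d_3}=1 .
\end{equation}
Put $F_*=F_8(\A(h_*))$. By \cite[Appendix~B]{Zhao}, $h_*=0.97769858\ldots$ and $F_*=79.50108017\ldots$. For $x\in\Q_N$, define
\[
 g_i(x)=\sum_{j\ne i}\frac{x_i-x_j}{d_{ij}} .
\]
Similarity of configurations always allows relabelling.

\begin{theorem}[Eight points]\label{thm:eight}\leavevmode
\begin{enumerate}
\item[(a)] The supremum $M_8$ is attained, and $79.50108<F_*\le M_8<79.51$.
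\item[(b)] On a neighborhood of $\A(h_*)$ in $\Q_8$ we have $F_8\le F_*$, with equality only at configurations similar to $\A(h_*)$.
\item[(c)] Let $x\in\Q_8$, and let $\bar g$ be the mean of the eight lengths $|g_i(x)|$. Then
\[
 F_8(x)\le F_*+\frac12\sum_{i=1}^8\bigl(|g_i(x)|-\bar g\bigr)^2,
\]
with equality exactly when $x$ is similar to $\A(h_*)$. In particular, up to similarity, $\A(h_*)$ is the unique maximizer among configurations whose isometry group is transitive on the points.
\end{enumerate}
\end{theorem}

We do not prove that $M_8=F_*$. Part~(a) reduces the possible excess from about $4.5$ to less than $0.009$. The other three conjectures are settled completely.

\begin{theorem}[Conjectures $(C_5)$, $(C_6)$ and $(C_\infty)$]\label{thm:other}\leavevmode
\begin{enumerate}
\item[(a)] Up to similarity, $F_5$ has a unique maximizer. It is a symmetric bipyramid over an equilateral triangle, and
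\[
 M_5=\frac92+\frac{6(h+1)}{\sqrt{h^2+1/3}}-\frac1{h^2+1/3}=14.59159\ldots,
\]
where $h$ is the largest real root of $9h^4-6h^3+3h^2-2h+1/3$.
\item[(b)] $M_6=12(1+\sqrt2)$, attained only by regular octahedra.
\item[(c)] There are absolute constants $c,C>0$ such that
\[
 cN^{3/2}\le\frac29N^3-\binom N2-M_N\le CN^{3/2}\qquad(N\ge3).
\]
If maximizers are normalized by $\sum x_i=0$ and $\sum|x_i|^2=N$, their empirical measures converge weakly to the uniform probability measure on the unit sphere.
\end{enumerate}
\end{theorem}

\section{Reducing the angular sum to a sum of distances}

For nonzero $x\in(\R^3)^N$, with coincident points allowed, put
\[
 E(x)=\sum_{i<j}d_{ij},\qquad \norm x^2=\sum_i|x_i|^2,\qquad
 \Rat(x)=\frac{E(x)}{\norm x},\qquad L_N=\max\Rat .
\]
Call $x$ \emph{centered} if $\sum x_i=0$. In that case $\sum_{i<j}d_{ij}^2=N\norm x^2$. On $\Q_N$, the tuple $g(x)=(g_i(x))_i$ is the gradient of $E$. Expanding its squared norm gives the identity of \cite[Lemma~2.1]{Zhao}:
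\begin{equation}\label{eq:vertex}
 F_N(x)=\frac12\norm{g(x)}^2-\binom N2 .
\end{equation}

The ratio $\Rat$ is familiar from multidimensional scaling, where $g/N$ is the Guttman transform for equal dissimilarities. The inequality in the next lemma, and the separation of points at a maximum of $\Rat$, are standard there \cite{dL77,dL84}. We apply them to \eqref{eq:vertex}.

\begin{lemma}[Supporting inequality]\label{lem:support}
For $x\in\Q_N$ and $y\in(\R^3)^N$ we have $\ip{g(x)}y\le E(y)$. Equality holds exactly when $y_i-y_j=c_{ij}(x_i-x_j)$ with $c_{ij}\ge0$ for all $i\ne j$. If $x$ is not collinear, these factors are all equal.
\end{lemma}
\begin{proof}
Apply Cauchy--Schwarz to each term of
$\ip{g(x)}y=\sum_{i<j}\ip{x_i-x_j}{y_i-y_j}/d_{ij}$.
In the case of equality, linear independence shows that the three factors of a noncollinear triple agree. If $x_i,x_j,x_k$ are collinear, choose $x_l$ off their line. Then $c_{ij}=c_{il}=c_{ik}$.
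\end{proof}

\begin{proposition}[Equivalence of the two problems]\label{prop:dual}
The supremum $M_N$ is attained and equals $\frac12L_N^2-\binom N2$. The centered maximizers of $F_N$ are exactly the maximizers of $\Rat$. Each satisfies $g(x)=\lambda x$ with $\lambda=E(x)/\norm x^2$.
\end{proposition}
\begin{proof}
For $x\in\Q_N$, Lemma~\ref{lem:support} with $y=x$ and then with $y=g(x)$ gives
\begin{equation}\label{eq:sandwich}
 \Rat(x)\le\norm{g(x)}\le\Rat(g(x))\le L_N .
\end{equation}
Let $x$ maximize $\Rat$. It is centered, since otherwise centering would lower $\norm x$ and preserve $E$. Suppose $x_i=x_j$ with $i\ne j$, and let $\xi$ displace $x_i$ alone by a unit vector. For $t>0$, convexity of each distance gives
\[
 2E(x)+2t\le E(x+t\xi)+E(x-t\xi)
 \le L_N\bigl(\norm{x+t\xi}+\norm{x-t\xi}\bigr)=2E(x)+O(t^2).
\]
This is impossible for small $t$, so $x\in\Q_N$. Equality now holds throughout \eqref{eq:sandwich}. Hence $\max\norm g=L_N$ and $g(x)=\lambda x$.

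Conversely, let $x$ be a centered maximizer of $F_N$. It is not collinear, because a triple contributes $1$ to $F_N$ when collinear and more than $1$ otherwise. By \eqref{eq:sandwich}, $y=g(x)$ maximizes $\Rat$ and gives equality in Lemma~\ref{lem:support}. Both $x$ and $y$ are centered, so $y$ is a positive multiple of $x$.
\end{proof}

For a centered configuration, let $G=(\ip{x_i}{x_j})_{i,j}$ be the Gram matrix. When $N\ge4$, choose a three-dimensional subspace of $\mathbf 1^\perp\subset\R^N$ containing the range of $G$, and let $P$ be the orthogonal projection onto it. Thus
\begin{equation}\label{eq:P}
 P\mathbf 1=0,\qquad PG=G,\qquad \operatorname{tr}P=3 .
\end{equation}

We will use the following result. Its proof is computer-assisted and was verified in Lean by its authors.

\begin{theorem}[{\cite[Theorem~1.2]{KLT}, for $s=-1$ and $s=0$}]\label{thm:KLT}
On eight-tuples of unit vectors in $\R^3$, each of the functions $\sum_{i<j}|y_i-y_j|$ and $\sum_{i<j}\log|y_i-y_j|$ has a unique maximizer up to orthogonal maps and relabelling. In each case it is a dilate of $\A(h)$ for some $h>0$.
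\end{theorem}

\section{Exact optimality properties of the antiprism}

For $\A(h)$, the Laplacian with edge weights $1/d_{ij}$ is circulant. Its eigenvalue at frequency $k$ is
\[
 \ell_k=\ell_{8-k}=\sum_{m=1}^7\frac{1-\cos(km\pi/4)}{d_m}.
\]
The tuple $g(\A(h))$ is obtained by multiplying the horizontal coordinates in \eqref{eq:antiprism} by $\ell_1$ and the vertical ones by $\ell_4$. We have $\ell_0=0$ and
\begin{gather*}
 \ell_4=\frac4{d_1}+\frac4{d_3},\qquad \ell_2=4+\frac{\ell_4}2,\qquad
 \ell_1+\ell_3=\ell_4+4+2\sqrt2,\\
 \ell_4-\ell_1=(2+\sqrt2)\Bigl(\frac1{d_1}+\frac{3-2\sqrt2}{d_3}-1\Bigr).
\end{gather*}
So $g_j$ is parallel to $x_j$ exactly when $h=h_*$. In this section, write $x^*=\A(h_*)$ and $\lambda=\ell_1=\ell_4$. Then $g(x^*)=\lambda x^*$.

\subsection{Arbitrary small perturbations}

\begin{lemma}[Hessian]\label{lem:hessian}
At its critical point $x^*$, the function $\Phi(x)=\frac\lambda2\norm x^2-E(x)$ has positive semidefinite Hessian. The kernel consists of the infinitesimal rotations of $x^*$.
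\end{lemma}
\begin{proof}
Extend the Hessian to a Hermitian form on $(\mathbb C^3)^8$. With the bilinear dot product, it is
\[
 \lambda\norm\xi^2-\sum_{i<j}\frac{|\xi_i-\xi_j|^2}{d_{ij}}
 +\sum_{i<j}\frac{|(\xi_i-\xi_j)\cdot(x_i^*-x_j^*)|^2}{d_{ij}^3}.
\]
Let $\zeta=e^{\mathrm i\pi/4}$, $f_{\pm1}=(1,\mp\mathrm i,0)/\sqrt2$ and $f_4=(0,0,1/h_*)$. Then $f_k\cdot x_j^*=\frac12\zeta^{-kj}$ for $k=1,-1,4$. For each $n\in\mathbb Z/8\mathbb Z$, consider the displacements
\[
 \xi_j=\sum_{k\in\{1,-1,4\}}\alpha_k\zeta^{(n+k)j}f_k,\qquad \alpha\in\mathbb C^3 .
\]
These eight subspaces span $(\mathbb C^3)^8$. On the $n$th one,
\begin{gather*}
 (\xi_{j+m}-\xi_j)\cdot(x^*_{j+m}-x^*_j)=\zeta^{nj}e^{\mathrm inm\pi/8}\,w_{n,m}\cdot\alpha,\\
 w_{n,m}=\Bigl(2\sin\tfrac{km\pi}8\,\sin\tfrac{(n+k)m\pi}8\Bigr)_{k=1,-1,4}.
\end{gather*}
Summation over $j$ removes all cross terms between different $n$. The Hessian therefore has diagonal blocks $8K_n$, where
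\begin{equation}\label{eq:blocks}
 K_n=\operatorname{diag}\Bigl(\lambda-\ell_{n+1},\ \lambda-\ell_{n-1},\ \frac{\lambda-\ell_{n+4}}{h_*^2}\Bigr)
 +\sum_{m=1}^3\frac{w_{n,m}w_{n,m}^{\mathsf T}}{d_m^3}
 +\frac{w_{n,4}w_{n,4}^{\mathsf T}}{2d_4^3}.
\end{equation}
Complex conjugation identifies the blocks $n$ and $8-n$. Appendix~\ref{app:blocks} shows that $K_1,K_2,K_4$ are positive definite, and that $K_0,K_3$ are positive semidefinite of rank two. The kernel thus has dimension three, coming from $n=0,3,5$. The rotations account for all of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}(b)]
Apply Lemma~\ref{lem:hessian} on a slice transverse to the rotation orbit of $x^*$. It gives $\Phi(z)\ge\Phi(x^*)$ for $z$ near $x^*$, with equality only on that orbit. If $x$ is near $x^*$, so is $z=g(x)/\lambda$. Lemma~\ref{lem:support} gives $E(z)\ge\lambda\norm z^2$, and therefore
\[
 \norm{g(x)}^2\le-2\lambda\Phi(z)\le-2\lambda\Phi(x^*)=\norm{g(x^*)}^2 .
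\]
By \eqref{eq:vertex}, $F_8(x)\le F_*$. If equality holds, $z$ is a rotation of $x^*$, and $x$ is similar to $z$ by Lemma~\ref{lem:support}.
\end{proof}

\subsection{The sharp inequality}

\begin{proof}[Proof of Theorem~\ref{thm:eight}(c)]
Let $E_*$ be the maximum of $E$ over eight unit vectors. At the maximizing antiprism of Theorem~\ref{thm:KLT}, each $g_j$ is normal to the sphere. That antiprism is therefore similar to $x^*$. Since $g(x^*)=\lambda x^*$, we have $E_*^2/8=\Rat(x^*)^2=\norm{g(x^*)}^2$, so $F_*=E_*^2/16-28$.

Given $x\in\Q_8$, choose unit vectors $y_i$ with $g_i(x)=|g_i(x)|y_i$. Then
\[
 8\bar g=\ip{g(x)}y\le E(y)\le E_* .
\]
The stated inequality follows because \eqref{eq:vertex} can be written as
\[
 F_8(x)=4\bar g^2-28+\frac12\sum_i\bigl(|g_i(x)|-\bar g\bigr)^2 .
\]
Equality forces $y$ to be similar to $x^*$ and each $x_i-x_j$ to be parallel to $y_i-y_j$. Then $x$ is not collinear, and Lemma~\ref{lem:support} shows that it is similar to $y$. Finally, a transitive isometry group makes all $|g_i|$ equal. This gives both equality at $x^*$ and the last assertion.
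\end{proof}

\section{A certificate for the global eight-point bound}\label{sec:global}

Suppose throughout this section that $M_8\ge79.51$. Let $x$ be a centered maximizer with $\norm x^2=8$. By Proposition~\ref{prop:dual},
\begin{equation}\label{eq:assume}
 E(x)\ge4\sqrt{107.51}>41.47481,\qquad g(x)=\lambda x,\qquad \lambda=E(x)/8>5.18 .
\end{equation}
We first show that the points are separated and close to the unit sphere. We then transfer the logarithmic case of Theorem~\ref{thm:KLT} to $x$ and reach a contradiction. The starting point is the spherical linear programming method of Yudin \cite{Yudin}, with Hermite interpolation at Levenshtein's quadrature nodes as in \cite{BDHSS}. Off the sphere this method acquires indefinite radial terms, which have to be controlled. The numerical constants are collected in Table~\ref{tab:constants}.

\subsection{Moments and cubic interpolation}

Matrix norms and inner products below are the Frobenius ones. Put
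\begin{gather*}
 r_i=|x_i|,\qquad e_i=r_i^2-1,\qquad \eps=\Bigl(\sum_ie_i^2\Bigr)^{1/2},\qquad w=\sum_ie_ix_i,\\
 S=\sum_ix_ix_i^{\mathsf T},\qquad S_0=S-\tfrac83I,\qquad u=\norm{S_0},\qquad
 J=\sum_ie_i\,x_i^{\mathsf T}S_0x_i,\qquad \Gamma=\sum_{i,j}G_{ij}^3 .
\end{gather*}
Then $\sum e_i=0$, $\operatorname{tr}S_0=0$ and $\Gamma=\norm{\sum_i x_i^{\otimes3}}^2\ge0$.

Define $0<a<b$ by $a^2,b^2=\frac52\mp\frac{\sqrt{33}}6$. Set $p=ab=4/\sqrt3$ and $\sigma=a+b=\sqrt{5+2p}$. We use three functions of a distance $d$:
\[
 t=1-\frac{d^2}2,\qquad \tau=t+\frac14,\qquad
 q=t^2+\frac t2-\frac16=\tau^2-\frac{11}{48}=\frac{(d^2-a^2)(d^2-b^2)}4 .
\]
Subscripts $ij$ denote their values at $d_{ij}$. For a smooth function $f$ of $d>0$, let
\[
 \Lev[f]=\Bigl(14+\frac{18}{\sqrt{33}}\Bigr)f(a)+\Bigl(14-\frac{18}{\sqrt{33}}\Bigr)f(b),
 \qquad \delta[f]=\Lev[f]-\sum_{i<j}f(d_{ij}).
\]
Let $H_f$ be the polynomial of degree at most three in $\tau$ that agrees with $f$ to first order at $d=a$ and $d=b$. We regard it as a function of $d$. Denote its coefficients of $\tau^2$ and $\tau^3$ by $-A_f$ and $-B_f$.

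\begin{lemma}[Deficit identity]\label{lem:deficit}
We have
\[
 \delta[f]=\frac12(A_fm_2+B_fm_3)+\sum_{i<j}(H_f-f)(d_{ij}),
\]
where
\[
 m_2=u^2+4\eps^2,\qquad
 m_3=\Gamma+\tfrac32|w|^2+\tfrac34u^2-3J-\sum_i(5+2e_i)e_i^2 .
\]
\end{lemma}
\begin{proof}
For all $i,j$ we have $t_{ij}=G_{ij}-(e_i+e_j)/2$, and $t_{ii}=1$. Expand the powers using $G\mathbf1=0$ and $\sum e_i=0$. This gives $\sum_{i,j}t_{ij}=0$ and
\begin{align*}
 \sum_{i,j}t_{ij}^2&=\norm S^2+4\eps^2=\tfrac{64}3+m_2,\\
 \sum_{i,j}t_{ij}^3&=\Gamma-3\sum_ie_i\,x_i^{\mathsf T}Sx_i+\tfrac32|w|^2-2\sum_ie_i^3=m_3-\tfrac34m_2 .
\end{align*}
Direct evaluation gives $\Lev[1]=28$ and $\Lev[t]=-4$. Since $\Lev[q]=\Lev[tq]=0$, also $\Lev[t^2]=20/3$ and $\Lev[t^3]=-4$. Hence $\delta$ takes the values $0,0,-m_2/2,-m_3/2$ on $1,\tau,\tau^2,\tau^3$. The lemma follows from $\Lev[f]=\Lev[H_f]$.
\end{proof}

For $f(d)=d$, the interpolant satisfies
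\begin{equation}\label{eq:Hd}
 H_d-d=\frac{(d^2-\sigma d+p)^2\bigl((d+\sigma)^2+p\bigr)}{2p\sigma^3},
 \qquad A_d=\frac1{p\sigma},\qquad B_d=\frac4{p\sigma^3}.
\end{equation}
Indeed, the first fraction has double zeros at $a$ and $b$, and its only odd term is $-d$. We rewrite it as
\[
 H_d-d=B_d\,\gamma(d)\,q^2,\qquad
 \gamma(d)=\frac{2\bigl((d+\sigma)^2+p\bigr)}{(d+a)^2(d+b)^2}.
\]
The function $\gamma$ is decreasing, since $(d+\sigma)/(d+a)$ is. At both nodes $d=(d^2+p)/\sigma$, so $\Lev[d]=(64+28p)/\sigma<41.48528$. Our assumption \eqref{eq:assume} therefore implies
\begin{equation}\label{eq:budget}
 \delta[d]<0.01047 .
\end{equation}

\subsection{Localizing the maximizer}

\begin{lemma}\label{lem:radius}
Every $r_i$ is less than $1.3$.
\end{lemma}
\begin{proof}
Let $r=r_1$ be the largest radius, and suppose $r\ge1.3$. For $j\ne1$, let $\theta_j$ be the angle between $x_1-x_j$ and $x_1$. Stationarity gives $\sum_j\cos\theta_j=\lambda r$, and centering gives $\sum_jd_{1j}\cos\theta_j=8r$. Since $d_{1j}\le2r$,
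\[
 \sum_{j\ne1}d_{1j}\le8r+2r(7-\lambda r)\le22r-10.36r^2<11.1 .
\]
Also $\sum_jd_{1j}^2=8r^2+8\ge21.52$. With $\bar d=E(x)/28$, it follows that
\[
 \sum_{j\ne1}(d_{1j}-\bar d)^2\ge21.52-\frac{11.1^2}7>3.9 .
\]
But the same sum over all $28$ pairs equals $64-E(x)^2/28<2.6$.
\end{proof}

\begin{lemma}[Radii and separation]\label{lem:local}
We have $|e_i|<0.3$ for all $i$, and $0.9<d_{ij}<2.6$ for $i\ne j$. Moreover,
\[
 \eps^2<0.09,\qquad \sum_{i<j,\ d_{ij}\le1.1}q_{ij}^2<0.303 .
\]
\end{lemma}
\begin{proof}
We first remove the indefinite term $J$ from $m_3$. Let $Q$ be the matrix with entries $q_{ij}$ off the diagonal and zeros on it. With $P$ as in \eqref{eq:P}, put $Y=G-\frac83P$. On the range of $P$, the eigenvalues of $Y$ are those of $S_0$. Thus
\[
 Y\mathbf1=0,\qquad \operatorname{tr}Y=0,\qquad \norm Y=u,\qquad
 \ip GY=u^2,\qquad (GY)_{ii}=x_i^{\mathsf T}S_0x_i .
\]
Since $q_{ii}=4/3$ is constant and $\operatorname{tr}Y=0$, we may include the diagonal when computing $\ip QY$. Writing $G\circ G$ for the entrywise square, we obtain
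\[
 \ip QY=\sum_{i,j}q_{ij}Y_{ij}=\bigl\langle G\circ G+\tfrac12ee^{\mathsf T},Y\bigr\rangle-2J+\tfrac12u^2 .
\]
The matrix $G\circ G+\frac12ee^{\mathsf T}$ is positive semidefinite. Since $\operatorname{tr}G=8$, we have $G\preceq8P$ and hence $Y\preceq\frac23G$. Consequently
\[
 \tfrac32\ip QY\le\Gamma+\tfrac12|w|^2-3J+\tfrac34u^2\le m_3+\sum_i(5+2e_i)e_i^2 .
\]
On the other hand, $9/(4\sigma^2)<0.234$ gives
\[
 \tfrac32\ip QY\ge-\tfrac32u\norm Q\ge-\tfrac14\sigma^2u^2-0.234\norm Q^2 .
\]
By Lemma~\ref{lem:deficit} and \eqref{eq:Hd},
\[
 \frac{2\delta[d]}{B_d}=\frac{\sigma^2}4m_2+m_3+2\sum_{i<j}\gamma(d_{ij})q_{ij}^2 .
\]
Combine these three displays, using $\sigma^2-5=2p$ and \eqref{eq:budget}:
\begin{equation}\label{eq:coercive}
 2\sum_i(p-e_i)e_i^2+2\sum_{i<j}\bigl(\gamma(d_{ij})-0.234\bigr)q_{ij}^2
 \le\frac{2\delta[d]}{B_d}<0.361 .
\end{equation}

Lemma~\ref{lem:radius} gives $e_i<0.69$ and $d_{ij}<2.6$. As $\gamma(2.6)>0.237$, every term on the left is nonnegative. The function $2(p-e)e^2$ decreases on $[-1,0]$, increases on $[0,0.69]$, and exceeds $0.361$ at $e=\pm0.3$. Hence $|e_i|<0.3$, and then $\eps^2<0.361/(2p-0.6)<0.09$.

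If $d_{ij}\le0.9$, then $\gamma(d_{ij})>1.04$ and $q_{ij}>0.48$. That pair alone would contribute more than $0.37$ to \eqref{eq:coercive}. Finally, $\gamma(1.1)>0.831$ bounds the last sum in the statement by $0.361/(2\cdot0.597)<0.303$.
\end{proof}

Inequality \eqref{eq:coercive} already gives $\delta[d]\ge0$. Thus the weaker bound $M_8<79.565$ does not depend on Theorem~\ref{thm:KLT}.

\subsection{The logarithmic inequality off the sphere}

Put $\kappa=\log(b^2/a^2)/(b^2-a^2)$. Comparing values and derivatives at the two nodes shows that the interpolant of $\log d^2$ is
\begin{equation}\label{eq:Hlog}
 H_{\log}=\log p-2\kappa\tau-q\Bigl(\frac38+B_{\log}\tau\Bigr),\qquad
 B_{\log}=\frac{24}{11}\Bigl(\frac{15}{16}-2\kappa\Bigr).
\end{equation}
In particular, $\Lev[\log d^2]=28\log p-6\kappa>20.90678$.

\begin{lemma}\label{lem:log}
We have $\delta[\log d^2]\ge0.0507-0.24\eps^2$.
\end{lemma}
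\begin{proof}
Consider an antiprism on the unit sphere with squares at heights $\pm\sqrt v$. The product of its squared distances is $2^{24}(1-v)^{12}(1+6v+v^2)^8$. This is largest when $7v^2+26v-9=0$, that is, at $v=(2\sqrt{58}-13)/7$. Let $\Lambda<20.85605$ be the logarithm of this largest value.

Set $y_i=x_i/r_i$ and $z_{ij}=(r_i-r_j)^2/d_{ij}^2$. Also put $\rho_i=r_i-1$ and $\eta=\sum\rho_i^2$. Lemma~\ref{lem:local} gives $\rho_i<0.141$ and
\[
 \eta\le\frac{\eps^2}{(1+\sqrt{0.7})^2}\le0.297\eps^2,\qquad
 z_{ij}\le\frac{2\eta}{0.81}\le0.066 .
\]
In this range, $-\log(1-z)\le z+\frac{z^2}{2(1-z)}\le1.036z$. Since $d_{ij}^2(1-z_{ij})=r_ir_j|y_i-y_j|^2$, Theorem~\ref{thm:KLT} yields
\begin{equation}\label{eq:logsplit}
 \sum_{i<j}\log d_{ij}^2\le\Lambda+7\sum_i\log r_i+1.036\sum_{i<j}z_{ij}.
\end{equation}
The normalization gives $\sum\rho_i=-\eta/2$. From $\log(1+\rho)\le\rho-\rho^2/2+\rho^3/3$ we get
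\begin{equation}\label{eq:logr}
 7\sum_i\log r_i\le-7\eta+\tfrac73(0.141)\eta\le-6.67\eta .
\end{equation}

It remains to bound $\sum z_{ij}$. For $1.19\le d^2\le6.76$ we have $d^{-2}\le1-d^2/8$, by convexity in $d^2$ and a check at the endpoints. For $d^2=1-s$ with $|s|\le0.19$, we have $q\ge\frac13+\frac34s>0$ and
\[
 d^{-2}-1+\frac{d^2}8=\frac18+\frac78s+\frac{s^2}{1-s}
 \le\frac18+\frac78s+\frac54s^2
 \le\frac32\Bigl(\frac13+\frac34s\Bigr)^2\le\frac32q^2 .
\]
The middle inequality holds because $\frac1{24}-\frac s8-\frac{13}{32}s^2>0$ on this interval. These two ranges cover all pairs, and the second has $d<1.1$.

Let $\phi_i=r_i-\frac18\sum_jr_j$. Then $\sum\phi_i=0$ and $\sum\phi_i^2\le\eta$. Expansion gives $\sum_{i<j}(\phi_i-\phi_j)^2=8\sum\phi_i^2$ and
\[
 \sum_{i<j}(\phi_i-\phi_j)^2d_{ij}^2
 =8\sum_i(2+e_i)\phi_i^2+2\Bigl|\sum_i\phi_ix_i\Bigr|^2\ge13.6\sum_i\phi_i^2 .
\]
Using $(\phi_i-\phi_j)^2\le2\eta$ on the short pairs, and then Lemma~\ref{lem:local}, we find
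\[
 \sum_{i<j}z_{ij}\le\sum_{i<j}(\phi_i-\phi_j)^2\Bigl(1-\frac{d_{ij}^2}8\Bigr)
 +3\eta\sum_{i<j,\ d_{ij}\le1.1}q_{ij}^2\le(6.3+0.909)\eta\le7.21\eta .
\]
With \eqref{eq:logsplit} and \eqref{eq:logr}, this gives $\sum_{i<j}\log d_{ij}^2\le\Lambda+0.8\eta\le\Lambda+0.24\eps^2$. Subtract this from $\Lev[\log d^2]$.
\end{proof}

\subsection{A majorant and the contradiction}

\begin{lemma}\label{lem:majorant}
For $f(d)=d-0.207\log d^2$, we have $\delta[f]\ge0.059\eps^2$.
\end{lemma}
\begin{proof}
Let $\psi=H_f-f$. The nonzero polynomial $d\,\psi'(d)$ involves only the monomials $1,d,d^2,d^4,d^6$. By Descartes' rule it has at most four positive zeros, counted with multiplicity. By Rolle's theorem, $\psi$ has at most five.

Formulas \eqref{eq:Hd} and \eqref{eq:Hlog} give
\[
 \psi(0.9)>0.01431-0.207\cdot0.0691>0,
\]
whereas $\psi(d)\to-\infty$ as $d\to0$. Hence $\psi$ has a zero in $(0,0.9)$. Its zeros at $a$ and $b$ are therefore exactly double, and it has no others. Thus $\psi\ge0$ on $[0.9,\infty)$, which contains every $d_{ij}$.

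The same formulas give $A_f>0.0619$ and $0.0153<B_f<0.0154$. In particular $A_f>4B_f$, and Lemma~\ref{lem:deficit} gives $\delta[f]\ge\frac12B_f(4m_2+m_3)$. The traceless part of $x_ix_i^{\mathsf T}$ has norm $\sqrt{2/3}\,r_i^2$, and $\sum r_i^4=8+\eps^2<8.1$. Therefore $|J|\le\sqrt{5.4}\,u\eps$, and
\[
 4m_2+m_3\ge4.75u^2-3\sqrt{5.4}\,u\eps+10.4\eps^2
 \ge\Bigl(10.4-\frac{48.6}{19}\Bigr)\eps^2\ge7.8\eps^2 .
\]
Multiplying by $B_f/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}(a)]
The maximum exists by Proposition~\ref{prop:dual}, and it is at least $F_*$. If it were at least $79.51$, Lemmas~\ref{lem:log} and~\ref{lem:majorant} would give
\[
 \delta[d]=\delta[f]+0.207\,\delta[\log d^2]
 \ge0.207\cdot0.0507+(0.059-0.207\cdot0.24)\eps^2>0.01049 .
\]
This contradicts \eqref{eq:budget}.
\end{proof}

\section{Five, six and many points}

By Proposition~\ref{prop:dual}, it suffices to maximize $\Rat$ over centered configurations.

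\subsection{The bipyramid}

The five-point distance sum on a sphere was maximized by Hou and Shao \cite{HouShao} with computer assistance. The bipyramid needed here is not inscribed in a sphere. Our proof uses the affine dependence among five points.

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
The intermediate value theorem provides $\theta\in(0,1/30)$ with
\begin{equation}\label{eq:theta}
 \frac1{(1+6\theta)^2}=\frac1{4(1-9\theta)^2}+\frac1{3(1-4\theta)^2}.
\end{equation}
Let $\Sigma=\{c\in\R^5:\sum c_i=0,\ \sum c_i^2=30\theta\}$. On $\Sigma$, all the numbers $1-c_ic_j$ are positive. Given centered $x$, choose $c\in\Sigma$ with $\sum c_ix_i=0$. Then $\sum_{i<j}c_ic_jd_{ij}^2=0$, so $\sum_{i<j}(1-c_ic_j)d_{ij}^2=5\norm x^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:W}
 \Rat(x)^2\le5W(c),\qquad W(c)=\sum_{i<j}\frac1{1-c_ic_j},
\end{equation}
with equality exactly when $d_{ij}$ is proportional to $1/(1-c_ic_j)$.

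We claim that a maximizer of $W$ on $\Sigma$ has at most two distinct coordinates. Suppose $c_1,c_2,c_3$ are distinct, with elementary symmetric functions $s_1,s_2,s_3$. As usual for symmetric inequalities, vary $s_3$ while fixing $s_1,s_2,c_4,c_5$. On a small open interval the three roots remain real, and $c$ remains in $\Sigma$. For $k=4,5$,
\[
 \sum_{i\le3}\frac1{1-c_ic_k}=\frac{3-2s_1c_k+s_2c_k^2}{1-s_1c_k+s_2c_k^2-s_3c_k^3}.
\]
This is a positive constant divided by a positive affine function of $s_3$, so it is convex. Also
\[
 \sum_{i<j\le3}\frac1{1-c_ic_j}=1+\frac{2-s_2}\Pi+\frac{s_3^2}\Pi,\qquad
 \Pi=\prod_{i<j\le3}(1-c_ic_j)=1-s_2+s_1s_3-s_3^2 .
\]
Here $s_2<1$, and $\Pi$ is positive and strictly concave. Thus $(2-s_2)/\Pi$ is strictly convex. The term $s_3^2/\Pi$ is convex, because $(s,v)\mapsto s^2/v$ is convex and nonincreasing in $v>0$. So $W$ is strictly convex in $s_3$ and has no interior maximum. This proves the claim.

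Up to sign and order, two candidates remain:
\[
 c'=\sqrt\theta\,(3,3,-2,-2,-2),\qquad c''=\sqrt{3\theta/2}\,(4,-1,-1,-1,-1).
\]
Strict convexity of $s\mapsto1/(1-s)$ gives
\[
 W(c')-W(c'')=\frac1{1-9\theta}+\frac3{1-4\theta}+\frac2{1+6\theta}-\frac6{1-3\theta/2}>0 .
\]
Hence $\Rat^2\le5W(c')$, and equality determines all distances up to scale and relabelling. By \eqref{eq:theta}, there is a symmetric triangular bipyramid with axis $1/(1-9\theta)$, base edges $1/(1-4\theta)$ and lateral edges $1/(1+6\theta)$. It has affine dependence $c'$, so it attains equality.

To identify the value, scale the base edges to $1$ and place the apices at heights $\pm h$. With $l=\sqrt{h^2+1/3}$, the length $|g_i|$ is $1+3h/l$ at an apex and $\sqrt3+2/(\sqrt3\,l)$ on the base. Thus $F_5=9/2+6(h+1)/l-1/l^2$. Its derivative vanishes exactly when $(3-1/h)l=1$. This equation has one positive solution, and that solution exceeds $1/3$. For $h>1/3$, squaring is reversible and gives the quartic in the theorem.
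\end{proof}

\subsection{The octahedron}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
Take $P$ from \eqref{eq:P}. For $i\ne j$ we have $P_{ij}^2\le P_{ii}-P_{ii}^2\le1/4$. Moreover,
\[
 \sum_{i<j}P_{ij}=-\frac32,\qquad
 \sum_{i<j}P_{ij}^2=\frac12\Bigl(3-\sum_iP_{ii}^2\Bigr)\le\frac34,\qquad
 \sum_{i<j}P_{ij}d_{ij}^2=-\norm x^2 .
\]
Put $\theta=2-\sqrt2$. For $s\ge-1/2$ we have $1/(1+\theta s)\le1-\theta s+\sqrt2\,\theta^2s^2$, with equality only at $0$ and $-1/2$. Cauchy--Schwarz with weights $1+\theta P_{ij}$ now gives
\[
 \Rat(x)^2\le(6-\theta)\sum_{i<j}\frac1{1+\theta P_{ij}}
 \le(4+\sqrt2)(12+3\sqrt2)=54+24\sqrt2 .
\]
Thus $M_6\le12+12\sqrt2$, which is the value at a regular octahedron. Equality requires $P_{ii}=1/2$ and $P_{ij}\in\{0,-1/2\}$ for $i\ne j$. Since the rows sum to zero, the entries $-1/2$ form a perfect matching. Equality in Cauchy--Schwarz makes the unmatched distances equal and the matched ones $\sqrt2$ times as long. These are the distances of a regular octahedron.
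\end{proof}

\subsection{The asymptotic maximum}

Buja, Logan, Reeds and Shepp \cite{BLRS} showed that the uniform spherical measure maximizes mean distance in $\R^3$ at fixed second moment. Through Proposition~\ref{prop:dual}, this explains the constant $2/9$. For the error term we use a standard discrepancy argument; the analogous bound for points on a sphere is due to Beck \cite{Beck}.

\begin{proof}[Proof of Theorem~\ref{thm:other}(c)]
Let $x$ be a centered maximizer with $\norm x^2=N$, so that $M_N=E(x)^2/(2N)-\binom N2$. Let $\mu$ be its empirical measure, and let $\nu$ be the uniform probability measure on the unit sphere. The formula $|z|=\pi^{-2}\int_{\R^3}(1-\cos\ip kz)|k|^{-4}\,dk$ gives
\[
 D:=-\iint|y-z|\,d(\mu-\nu)(y)\,d(\mu-\nu)(z)
 =\frac1{\pi^2}\int_{\R^3}\frac{|\widehat\mu(k)-\widehat\nu(k)|^2}{|k|^4}\,dk .
\]
By Plancherel's theorem and Cauchy--Schwarz, every $\varphi\in C_c^\infty(\R^3)$ satisfies
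\begin{equation}\label{eq:test}
 \Bigl|\int\varphi\,d(\mu-\nu)\Bigr|^2\le\frac D{8\pi}\int_{\R^3}|\Delta\varphi|^2 .
\end{equation}
At $|y|=r$, the potential $\int|y-z|\,d\nu(z)$ equals $1+r^2/3$ for $r\le1$. For $r\ge1$ it equals $r+1/(3r)$, which is smaller than $1+r^2/3$ by $(r-1)^3/(3r)$. Expanding the definition of $D$ therefore gives
\begin{equation}\label{eq:ED}
 E(x)\le\tfrac23N^2-\tfrac12N^2D .
\end{equation}

Choose $2N$ disjoint balls of radius $\varrho=c_0N^{-1/2}$ with centers on the sphere, where $c_0>0$ is a small absolute constant. At least $N$ of them contain no $x_i$. Let $\varphi$ be a sum of rescaled copies of one fixed nonnegative bump function, supported in $N$ such balls and equal to $1$ on the concentric balls of half the radius. Then $\int\varphi\,d\mu=0$, while $\int\varphi\,d\nu$ is at least a positive absolute constant. Also $\int|\Delta\varphi|^2=O(N/\varrho)=O(N^{3/2})$. By \eqref{eq:test}, $D\ge c_1N^{-3/2}$ with $c_1>0$.

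In the other direction, there are $N$ unit vectors with distance sum at least $\frac23N^2-C_1N^{1/2}$ \cite{Alexander}. (Choose one uniform random point in each of $N$ equal-area cells of diameter $O(N^{-1/2})$, and take expectations.) Since $x$ maximizes $\Rat$, we conclude that
\[
 \tfrac12c_1N^{1/2}\le\tfrac23N^2-E(x)\le C_1N^{1/2}.
\]
This gives the bounds on $M_N$. Together with \eqref{eq:ED}, it also gives $D=O(N^{-3/2})$. Weak convergence now follows from \eqref{eq:test}, because $\nu$ is a probability measure.
\end{proof}

\section{Checking the constants}

The decimals used as bounds in Section~\ref{sec:global} are exact rational numbers. Checking them requires only arithmetic and the closed-form constants in Table~\ref{tab:constants}. No numerical optimization is involved. Theorem~\ref{thm:KLT} is used only for parts (a) and (c) of Theorem~\ref{thm:eight}.

\begin{table}[htbp]
\centering
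\caption{Constants for the eight-point bound, to within one unit in the last place shown.}
\label{tab:constants}
\begin{tabular}{lr@{\qquad}lr}
\toprule
Quantity&Value&Quantity&Value\\
\midrule
$p$&$2.309401$&$\log p$&$0.836988$\\
$\sigma$&$3.101419$&$\kappa$&$0.421480$\\
$A_d$&$0.139618$&$B_{\log}$&$0.206269$\\
$B_d$&$0.058060$&$\Lev[\log d^2]$&$20.906789$\\
$\Lev[d]$&$41.485273$&$\Lambda$&$20.856036$\\
$H_d(0.9)-0.9$&$0.014316$&$H_{\log}(0.9)-\log0.81$&$0.069077$\\
$\gamma(0.9)$&$1.04881$&$\gamma(1.1)$&$0.83106$\\
$\gamma(2.6)$&$0.23721$&$9/(4\sigma^2)$&$0.23392$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Of Mouchet's four conjectures, only $(C_8)$ is false. The corrected antiprism cannot be improved by any small perturbation or by any vertex-transitive configuration. No configuration at all improves it by as much as $0.009$.

The equality $M_8=F_*$ is still unproved. By Proposition~\ref{prop:dual} and Theorem~\ref{thm:eight}(c), it holds if and only if some global maximizer has all eight points at the same distance from their centroid.

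\section{Disclosure}

This manuscript was produced by an AI system. Its new arguments and arithmetic were worked out without software and have not been machine-verified.

\begin{thebibliography}{99}
\bibitem{Alexander} R.~Alexander, On the sum of distances between $n$ points on a sphere, \emph{Acta Math. Acad. Sci. Hungar.} 23 (1972), 443--448.
\bibitem{Beck} J.~Beck, Sums of distances between points on a sphere: an application of the theory of irregularities of distribution to discrete geometry, \emph{Mathematika} 31 (1984), 33--41.
\bibitem{BDHSS} P.~Boyvalenkov, P.~Dragnev, D.~Hardin, E.~Saff and M.~Stoyanova, Universal lower bounds for potential energy of spherical codes, \emph{Constr. Approx.} 44 (2016), 385--415.
\bibitem{BLRS} A.~Buja, B.~F. Logan, J.~A. Reeds and L.~A. Shepp, Inequalities and positive-definite functions arising from a problem in multidimensional scaling, \emph{Ann. Statist.} 22 (1994), 406--438.
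\bibitem{dL77} J.~de Leeuw, Applications of convex analysis to multidimensional scaling, in \emph{Recent Developments in Statistics}, North-Holland, 1977, 133--145.
\bibitem{dL84} J.~de Leeuw, Differentiability of Kruskal's stress at a local minimum, \emph{Psychometrika} 49 (1984), 111--113.
\bibitem{HU} J.-B. Hiriart-Urruty, A new series of conjectures and open questions in optimization and matrix analysis, \emph{ESAIM Control Optim. Calc. Var.} 15 (2009), 454--470.
\bibitem{HouShao} X.~Hou and J.~Shao, Spherical distribution of 5 points with maximal distance sum, \emph{Discrete Comput. Geom.} 46 (2011), 156--174.
\bibitem{KLT} L.~Kryvonos, L.~Liehr and M.~A. Taylor, Energy minimization for eight points on the sphere, arXiv:2609.22077 (2026), version covering all $s>-2$.
\bibitem{MouchetJMP} A.~Mouchet, Upper and lower bounds for an eigenvalue associated with a positive eigenvector, \emph{J. Math. Phys.} 47 (2006), 022109.
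\bibitem{MouchetNPA} A.~Mouchet, Bounding the ground-state energy of a many-body system with the differential method, \emph{Nuclear Phys. A} 765 (2006), 319--341.
\bibitem{Yudin} V.~A. Yudin, The minimum of potential energy of a system of point charges, \emph{Discrete Math. Appl.} 3 (1993), 75--81.
\bibitem{Zhao} J.~Zhao, A counterexample to the exact eight-point angular-energy conjecture, arXiv:2610.03207 (2026).
\end{thebibliography}

\appendix
\section{The Hessian blocks in explicit form}\label{app:blocks}

Put $R=1/\sqrt2$, $s=2\sin(\pi/8)$ and $c=2\cos(\pi/8)$. The vectors $w_{n,m}$ in \eqref{eq:blocks} are as follows.
\[
\begin{array}{ccccc}
\toprule
n&m=1&m=2&m=3&m=4\\
\midrule
0&(1-R,1-R,2)&(1,1,0)&(1+R,1+R,2)&(2,2,0)\\
1&(Rs,0,c)&(\sqrt2,0,0)&(Rc,0,s)&0\\
2&(R,R-1,\sqrt2)&(1,-1,0)&(-R,-1-R,-\sqrt2)&(-2,-2,0)\\
3&(s,-Rs,s)&(0,-\sqrt2,0)&(-c,-Rc,-c)&0\\
4&(R,-R,0)&(-1,-1,0)&(-R,R,0)&(2,2,0)\\
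\bottomrule
\end{array}
\]
For $n=0$, the diagonal term in \eqref{eq:blocks} vanishes and the four vectors span a plane. Hence $K_0$ is positive semidefinite of rank two.

For $n=3$, the first and third entries of the diagonal term vanish, and each vector has equal first and third entries. The first and third rows of $K_3$ are thus exactly equal. So $K_3$ is positive semidefinite of rank two provided its leading $2\times2$ block $K_3'$ is positive definite.

The value of $h_*$ gives, to within $10^{-5}$,
\begin{gather*}
 h_*^2=0.95589,\qquad d_1^{-3}=0.71658,\qquad d_3^{-3}=0.23011,\\
 \lambda=6.03062,\qquad \ell_2-\lambda=0.98469,\qquad \ell_3-\lambda=0.79781 .
\end{gather*}
Substitution yields the following matrices, with error below $0.001$ in each entry:
\begin{gather*}
 K_1\approx\begin{pmatrix}1.618&0&0.947\\0&6.031&0\\0.947&0&1.747\end{pmatrix},\qquad
 K_2\approx\begin{pmatrix}1.383&-0.164&0.947\\-0.164&2.439&0.259\\0.947&0.259&0.863\end{pmatrix},\\
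 K_3'\approx\begin{pmatrix}1.205&0.259\\0.259&1.618\end{pmatrix},\qquad
 K_4\approx\begin{pmatrix}1.383&1.234&0\\1.234&1.383&0\\0&0&6.309\end{pmatrix}.
\end{gather*}
After subtracting $0.01I$ from each displayed matrix, every leading principal minor exceeds $0.3$. The displayed matrices therefore have least eigenvalue greater than $0.01$. The errors have operator norm below $0.003$, so $K_1$, $K_2$, $K_3'$ and $K_4$ are positive definite.

\end{document}
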